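# Commitment reductions of bounded width for the Minimum Weighted Vertex Cover problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

An independent set $I$ of a weighted graph defines a commitment structure if $N(I)$ is a minimum vertex cover of the subgraph induced by $I\cup N(I)$. Such a structure can be deleted from an instance of Minimum Weighted Vertex Cover, but finding one is NP-hard. Crowns are the commitment structures whose optimality is witnessed by a bipartite subgraph. We ask which other witnesses allow an efficient reduction.

For every fixed $t$ we give a polynomial time algorithm that, in an arbitrary graph with positive rational weights, finds one commitment structure containing the vertices of all those with a witness of pathwidth at most $t$. The structures may have any size. The witnesses may also have large bipartite pieces attached to their bags, so crowns are included. For witnesses of bounded treewidth we obtain quasi-polynomial time, and polynomial time when the witness has a unique optimum.

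Exhaustive reduction by structures of a given width leads to a unique kernel. Already for a small constant width it is NP-hard to tell whether this kernel is empty or is the whole graph. Nevertheless, our algorithm always reduces the graph to a subset of it.

*Keywords:* Vertex cover; Crown reductions; Commitment structures; Pathwidth

## 1. Introduction

We study exact preprocessing for the following problem.

*Minimum Weighted Vertex Cover (Min-$w$-VC):*

**Instance:** A simple graph $G=(V,E)$ on $n$ vertices, with positive rational vertex weights $w$.

**Goal:** To find a set of vertices of least weight that meets every edge.

**Commitment reduction:** Write $N[I]=I\cup N(I)$. We call an independent set $I$ a *commitment set* if it has maximum weight among the independent subsets of $N[I]$. When $I\ne\emptyset$, the pair $(I,N(I))$ is a *commitment structure*. Nemhauser and Trotter [13] observed that $N(I)$ together with any minimum vertex cover of $G-N[I]$ is then a minimum vertex cover of $G$. So $N[I]$ may be deleted. Since this can be repeated until the graph is empty, finding a commitment structure is NP-hard.

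Chlebík and Chlebíková [5] discuss two ways around this difficulty. One is to bound the size of the structure. The other, which they develop, is to look only for *crowns*: nonempty independent sets $I$ with $w(N(U)\cap I)\ge w(U)$ for all $U\subseteq N(I)$. They show that exhaustive crown reduction takes polynomial time and always leaves the same set $K_{\min}(G,w)$.

**Witnesses:** Our starting point is their characterization of crowns [5, Lemma 3]. A nonempty commitment set $I$ is a crown exactly when it stays optimal after all edges inside $N(I)$ are deleted. It is natural to allow some of these edges to be kept. A *witness* for $I$ is a subgraph $C$ of $G$ with vertex set $N[I]$ that contains all edges incident with $I$, and in which $I$ is a maximum weight independent set. The graph $G[N[I]]$ is a witness for every commitment set $I$.

Crowns have bipartite witnesses, and Min-$w$-VC is easy on bipartite graphs. It is also easy on graphs of bounded pathwidth or treewidth. *Can commitment structures with such witnesses be removed efficiently from an arbitrary graph?*

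The usual dynamic programming does not answer this, because neither the witness nor its vertex set is given. Any number of vertices of $N(I)$ may have neighbors in the rest of the graph, so $N[I]$ need not be a protrusion in the sense of [3]. One can guess one bag at a time, but a partial solution stored for that bag may conflict with vertices that $I$ needs later.

**The pathwidth case:** We measure witnesses by their *path order* and *tree order* (Definition 1). These are versions of pathwidth and treewidth in which bipartite pieces are free. Crowns have order $0$. The path order of a graph is at most its pathwidth plus one, and at most the size of any odd cycle transversal.

Exhaustive reduction by commitment sets of path order at most $t$ always leaves the same set $K_t(G,w)$, and $K_0=K_{\min}$ (Theorem 1). Our main result, Theorem 2, finds in time $n^{O(t^2)}$ a commitment set $J$ with
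$$V\setminus N[J]\subseteq K_t(G,w).$$
So one polynomial time procedure removes everything that any sequence of these reductions could remove.

The set $J$ need not have small order itself, and this freedom is necessary unless P = NP. For every fixed $t\ge5$ it is NP-hard to decide whether a nonempty commitment set of path order at most $t$ exists. It is even NP-hard to distinguish $K_t=\emptyset$ from $K_t=V$ (Corollary 1).

**The treewidth case:** For tree order at most $t$ we obtain the corresponding reduction in time $n^{O(t\log n)}$ (Theorem 3). We do not know whether polynomial time is possible. It is possible if $I$ is the only optimum of its witness (Theorem 4), and then the reduction preserves all minimum vertex covers. In Section 6 we deduce that, among minor-closed classes of witnesses, bounded treewidth is the exact boundary for quasi-polynomial time, unless all of NP can be solved in such time.

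**Earlier work:** Commitment structures of bounded size are used in [1] and among the practical rules surveyed in [9]. Sets with $|N(I)|=|I|+1$ are treated in [4]. To our knowledge, no reduction covering all structures of bounded pathwidth was known, even for unit weights. Analogues of crowns for Feedback Vertex Set [6] and Odd Cycle Transversal [10] come with a similar kind of guarantee: the algorithm need not return the structure that is promised to exist. Their running times are exponential in the number of committed vertices.

We verify commitment sets with the Sherali–Adams relaxation [17]. Verification of partial optimality by linear programming is developed by Shekhovtsov [16] and Swoboda et al. [18], and Theorem 4 adapts their pruning method. That method requires a candidate solution, which the relaxation supplies when there are no ties. Ties are the difficulty in Theorem 2. Nor can one expect to read the answer from the integral coordinates of a stronger relaxation: under mild conditions, only the edge relaxation and the exact polytope have the Nemhauser–Trotter property [15].

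The operation $J\circ J'$ that we use to merge commitment sets was studied for unit weights by Levit and Mandrescu [12], who ask for a weighted version and for algorithmic uses. It parallels the composition of autarkies [11].

**Preliminaries:** Let $\alpha(H)$ be the maximum weight of an independent set of $H$, and let $\alpha(W)=\alpha(G[W])$. As weights are positive, *a maximum weight independent set dominates its graph*. We use this fact repeatedly. We say that $J$ *covers* $I$ if $N[I]\subseteq N[J]$. Running times omit a factor polynomial in the length of the weights.

The following notion is essentially the $\mathcal H$-treewidth of [7], for the class $\mathcal H$ of bipartite graphs.

**Definition 1.** A *decomposition* of a graph $C$ consists of a set $B\subseteq V(C)$ with $C[B]$ bipartite, and a tree decomposition of $C-B$. The components of $C[B]$ are called *pieces*. For each piece, some bag must contain all its neighbors outside $B$. Bags may be empty. The *order* of the decomposition is the size of its largest bag.

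The *tree order* of $C$ is the least order of a decomposition. The *path order* is the least order of a decomposition whose tree is a path. For a commitment set, these orders are minimized over its witnesses.

Neither order increases when we pass to a subgraph, since we can intersect $B$ and the bags with its vertex set.

We use two results from [5, Lemma 3 and Section 3.2].

(a) For a nonempty independent set $I$ the following are equivalent: $I$ is a crown; the graph on $N[I]$ formed by the edges incident with $I$ is a witness; the indicator of $N(I)$ is optimal for the standard LP relaxation of Min-$w$-VC on $G[N[I]]$.

(b) One can find in polynomial time a set $J$, empty or a crown, such that $G-N[J]$ has no crown. For every such $J$ we have $V\setminus N[J]=K_{\min}(G,w)$.

The LP relaxation is integral on bipartite graphs. Hence, by (a), the crowns are exactly the nonempty commitment sets of order $0$.

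## 2. Certification by local distributions

**Definition 2.** Let $k\ge2$. A *$k$-local distribution* $\mu$ on a graph assigns to each set $S$ of at most $k$ vertices a probability distribution $\mu_S$ on the independent subsets of $S$. For $S'\subseteq S$, intersection with $S'$ must map $\mu_S$ to $\mu_{S'}$. Let $x_\mu(v)$ be the probability that $v$ is chosen. The *value* of $\mu$ is $\sum_v w(v)x_\mu(v)$, and $\alpha_k(W)$ is the largest value on $G[W]$.

This is the Sherali–Adams relaxation. The number $\alpha_k(W)$ can be computed by linear programming in time $n^{O(k)}$.

**Lemma 1.** *For $W,W'\subseteq V$ the following hold.*

(i) *$\alpha(W)\le\alpha_k(W)\le\alpha_k(W\cup W')\le\alpha_k(W)+\alpha_k(W')$.*

(ii) *If $J$ is independent and $W\cap N[J]=\emptyset$, then $\alpha_k(W\cup J)=\alpha_k(W)+w(J)$.*

**Proof.** Every independent set defines a local distribution. A local distribution can be restricted to a subset of the vertices, and it can be extended by never choosing the new vertices. In (ii) it can also be extended by always choosing the vertices of $J$. □

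The next lemma combines the exactness of this relaxation for bounded treewidth (see [2]) with bipartite integrality.

**Lemma 2.** *Let $C$ have tree order at most $k-2$, and let $\mu$ be a $k$-local distribution on $C$. Then $x_\mu$ is a convex combination of indicators of independent sets of $C$.*

**Proof.** We construct a random independent set $U$ with marginals $x_\mu$. Root the decomposition and process its bags downwards. On a bag $X$, draw from $\mu_X$ conditioned on the outcome already fixed on the intersection of $X$ with its parent bag. By induction, $U\cap X$ has law $\mu_X$ for every bag $X$. This defines an independent set of $C-B$.

Let $Z$ be a piece and $S$ its set of neighbors outside $B$. The outcome $\sigma=U\cap S$ has law $\mu_S$. For $v\in Z$, let $y(v)$ be the probability under $\mu_{S\cup\{v\}}$ that $v$ is chosen, given the outcome $\sigma$ on $S$. Then $y$ vanishes on the neighbors of $\sigma$. For each edge $uv$ of $Z$, the distribution $\mu_{S\cup\{u,v\}}$ shows that $y(u)+y(v)\le1$.

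Since $Z$ is bipartite, $y$ is a convex combination of indicators of independent sets of $Z$, none of which contains a neighbor of $\sigma$. Draw one of them and add it to $U$. Doing this for every piece gives the required marginals. □

**Definition 3.** For a fixed $k$, an independent set $J$ is *certified* if $\alpha_k(N[J])=w(J)$.

Every certified set is a commitment set. A local distribution on $G[N[I]]$ is also one on any witness for $I$. Thus, by Lemma 2, *every commitment set of tree order at most $k-2$ is certified*.

## 3. Kernelization by commitment reductions

If $J$ is a commitment set and $I$ is independent, then
$$w(I\cap N[J])\le w(J\cap N[I]).\tag{1}$$
Indeed, the disjoint union $(I\cap N[J])\cup(J\setminus N[I])$ is an independent subset of $N[J]$, so it weighs at most $w(J)$.

**Lemma 3.** *Let $J$ be certified in $G$, and put $D=N[J]$.*

(i) *$J$ is certified in every induced subgraph containing it.*

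(ii) *If $J\subseteq W$, then $\alpha_k(W)=w(J)+\alpha_k(W\setminus D)$.*

(iii) *If $J'$ is certified in $G-D$, then $J\cup J'$ is certified in $G$.*

(iv) *If $J'$ is certified in $G$, then $J'\setminus D$ is certified in $G-D$. The set $J\circ J':=J\cup(J'\setminus D)$ is certified in $G$, and $N[J\circ J']=N[J]\cup N[J']$.*

**Proof.** Parts (i) and (iii), and the upper bound in (ii), follow from Lemma 1(i). The lower bound in (ii) follows by applying Lemma 1(ii) to the subset $J\cup(W\setminus D)$ of $W$.

For (iv) put $D'=N[J']$. Lemma 1 gives
$$\alpha_k(D'\setminus D)+w(J\cap D')\le\alpha_k(D')=w(J').$$
By (1), $\alpha_k(D'\setminus D)\le w(J'\setminus D)$. So $J'\setminus D$ is a maximum weight independent set of $G[D'\setminus D]$ and dominates it. Its closed neighborhood in $G-D$ is therefore exactly $D'\setminus D$, and it is certified there. Now apply (iii). □

For $k\ge n$ we have $\alpha_k=\alpha$, so Lemma 3 also holds for arbitrary commitment sets. The same exchange argument preserves witnesses.

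**Lemma 4.** *Let $I$ and $J$ be commitment sets, let $C$ be a witness for $I$, and put $D=N[J]$. Then $I\setminus D$ is a commitment set of $G-D$ with witness $C-D$.*

**Proof.** If $U$ is independent in $C-D$, then $U\cup(J\cap N[I])$ is independent in $C$. By (1),
$$w(U)\le w(I)-w(J\cap N[I])\le w(I\setminus D).$$
Hence $I\setminus D$ is optimal in $C-D$ and dominates it. Moreover, $C-D$ contains every edge of $G-D$ incident with $I\setminus D$. □

**Theorem 1.** *Fix $t\ge0$. Repeatedly delete the closed neighborhood of a nonempty commitment set of path order at most $t$ in the current graph, until there is none. The remaining vertex set $K_t(G,w)$ does not depend on the choices made.*

*Moreover, $V\setminus N[J]\subseteq K_t(G,w)$ for every commitment set $J$ such that $G-N[J]$ has no nonempty commitment set of path order at most $t$.*

**Proof.** Let $J$ be as in the second assertion. Let $I_1,I_2,\dots$ be any sequence of reductions, and put $P_i=I_1\cup\dots\cup I_i$. Each $P_i$ is a commitment set of $G$ by Lemma 3(iii). We show by induction that $N[P_i]\subseteq N[J]$.

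Assume this for $i-1$, and put $G'=G-N[P_{i-1}]$. By Lemma 4, $J'=J\setminus N[P_{i-1}]$ is a commitment set of $G'$ with closed neighborhood $N[J]\setminus N[P_{i-1}]$. Let $C$ be a witness for $I_i$ in $G'$ of path order at most $t$. Lemma 4, applied in $G'$ to $I_i$ and $J'$, shows that $I_i\setminus N[J]$ is a commitment set of $G-N[J]$ with witness $C-N[J]$. This set must be empty, so its witness has no vertices. Hence $V(C)\subseteq N[J]$, which completes the induction.

The union of any exhaustive sequence may serve as $J$. Both assertions follow. □

### 3.1. Fixing a separator

**Definition 4.** A *state* is a pair $s=(S,\sigma)$, where $S\subseteq V$ and $\sigma$ is an independent subset of $S$. Its *size* is $|S|$. We put $G_s=G-(S\cup N(\sigma))$.

A state is a guess that a solution meets $S$ in $\sigma$. The next lemma cuts a witness along a correct guess, and the one after it allows us to drop the guess.

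**Lemma 5.** *Let $C$ be a witness for $I$, let $S\subseteq V(C)$, and let $s=(S,\sigma)$ with $\sigma=I\cap S$. If $Q$ is the vertex set of a union of components of $C-S$, then $I\cap Q$ is a commitment set of $G_s$ with witness $C[Q\setminus N(\sigma)]$.*

**Proof.** If $U$ is independent in $C[Q\setminus N(\sigma)]$, then $U\cup(I\setminus Q)$ is independent in $C$, so $w(U)\le w(I\cap Q)$. Thus $I\cap Q$ is optimal in $C[Q\setminus N(\sigma)]$ and dominates it. Every edge of $G$ incident with $I\cap Q$ belongs to $C$, and so has its other end in $Q\cup S$. Those that survive in $G_s$ lie in $C[Q\setminus N(\sigma)]$. □

**Lemma 6.** *Let $I$ be certified in $G$, let $S\subseteq N[I]$, and let $s=(S,\sigma)$ with $\sigma=I\cap S$. If $J$ is certified in $G_s$ and $I\setminus\sigma\subseteq N[J]$, then $\sigma\cup J$ is certified in $G$ and covers $I$.*

**Proof.** The set $Y=\sigma\cup J$ is independent. Put
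$$W=N[I]\cup N[Y],\qquad W'=\sigma\cup N_{G_s}[J].$$
Both sets contain $I$. They agree outside $N[I]$, because $S\cup N(\sigma)\subseteq N[I]$. Lemma 3(ii), applied to $I$, gives
$$\alpha_k(W)=\alpha_k(W')\le w(\sigma)+w(J)=w(Y).$$
So $Y$ is optimal in $G[W]$ and dominates it. Hence $N[Y]=W$, and $Y$ is certified. □

Note that $J$ may differ greatly from $I\setminus\sigma$. The unknown set $I$ serves only to guarantee that $\sigma\cup J$ passes the test.

## 4. Removing structures of bounded width

We define procedures $\mathcal A_t$ for $0\le t\le k-2$, all using the same $k$. Procedure $\mathcal A_0$ returns the set given by result (b). For $t\ge1$, procedure $\mathcal A_t(G)$ keeps a set $T(s)$, certified in $G_s$, for every state $s=(S,\sigma)$ of size at most $t$. It uses the notation
$$D(s)=S\cup N[\sigma\cup T(s)].$$

- **Step 1:** Set $T(s)=\emptyset$ for all $s$.
- **Step 2:** Consider in turn all ordered pairs of states $s=(S,\sigma)$ and $s'=(S',\sigma')$, possibly equal. If $S'\cap D(s)=\emptyset$, compute
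$$Y=\sigma\cup T(s)\cup\mathcal A_{t-1}\bigl(G_{s'}-D(s)\bigr).$$
If $Y$ is certified in $G_{s'}$, replace $T(s')$ by $T(s')\circ Y$.
- **Step 3:** Repeat Step 2 until a whole pass changes nothing. Return $T(\emptyset,\emptyset)$.

The condition $S'\cap D(s)=\emptyset$ ensures that $Y$ is an independent set of $G_{s'}$. By Lemma 3(iv), the table entries remain certified.

The idea of the analysis is as follows. An entry $T(s)$ may intrude on later bags of the hidden witness. We jump to the first bag that it does not touch. Every skipped bag has lost a vertex, so the skipped part has smaller order and $\mathcal A_{t-1}$ handles it.

**Lemma 7.** *The set $\mathcal A_t(G)$ is certified and covers every commitment set of path order at most $t$.*

**Proof.** Let $I$ have a witness $C$ of path order at most $t$. We use induction on $t$.

For $t=0$ the output $J$ has order $0$, so it is certified. By Lemma 4, $I\setminus N[J]$ has the bipartite witness $C-N[J]$ in the crown-free graph $G-N[J]$. So this set and its witness are empty, and $J$ covers $I$.

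Let $t\ge1$. Take a path decomposition of $C$ in the sense of Definition 1, with bipartite set $B$ and bags $X_1,\dots,X_m$ of size at most $t$. Put $X_0=X_{m+1}=\emptyset$. Assign each piece to an index in $\{1,\dots,m\}$ whose bag contains its neighbors outside $B$.

Let $L_i$ consist of the vertices outside $X_i$ that lie in a bag or a piece of index at most $i$. Then $L_i$ is a union of components of $C-X_i$, with $L_0=\emptyset$ and $L_{m+1}=V(C)$. Put $\sigma_i=I\cap X_i$ and $s_i=(X_i,\sigma_i)$.

From now on $T$ and $D$ have their final values. Call $i$ *good* if $L_i\subseteq D(s_i)$. The index $0$ is good, and we must show that $m+1$ is good. Let $i\le m$ be good, and let $j>i$ be the least index with
$$X_j\cap D(s_i)=\emptyset.$$
It exists because $X_{m+1}=\emptyset$. It suffices to prove that $j$ is good.

(a) *Fixing the two bags.* Put $G'=G_{s_j}$. By Lemma 5, $I'=I\cap L_j$ is a commitment set of $G'$ with witness
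$$C'=C[L_j\setminus N(\sigma_j)].$$
It is certified in $G'$, since $C'$ has path order at most $t\le k-2$.

The bag $X_i$ lies in $D(s_i)$. It is therefore disjoint from $X_j$ and contained in $L_j$. Thus $s^*=(X_i\setminus N(\sigma_j),\sigma_i)$ is a state of $G'$ whose first set lies in $V(C')$ and meets $I'$ in $\sigma_i$. Put
$$G''=G'_{s^*}=G-\bigl(X_i\cup X_j\cup N(\sigma_i)\cup N(\sigma_j)\bigr).$$
By Lemma 5 again, $I''=I'\setminus\sigma_i$ is a commitment set of $G''$ with witness $C'-(X_i\cup N(\sigma_i))$.

(b) *Deleting the stored set.* As $X_j$ avoids $N[T(s_i)]$, the set $T(s_i)$ lies in $G''$. It is certified there by Lemma 3(i), since $G''$ is an induced subgraph of $G_{s_i}$. Deleting its closed neighborhood from $G''$ leaves
$$H=G_{s_j}-D(s_i).$$
By Lemma 4, $I^*=I''\setminus N[T(s_i)]$ is a commitment set of $H$ with witness $C^*=C'-D(s_i)$.

(c) *The order drops.* Since $i$ is good, $V(C^*)\subseteq L_j\setminus(L_i\cup X_i)$. So $C^*$ meets no bag $X_l$ with $l\le i$ or $l\ge j$. For $i<l<j$, the choice of $j$ gives a vertex of $X_l$ in $D(s_i)$, and hence $|X_l\cap V(C^*)|\le t-1$. Thus $C^*$ has path order at most $t-1$. By induction, $J=\mathcal A_{t-1}(H)$ is certified in $H$ and covers $I^*$ there.

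(d) *Dropping the first bag.* By Lemma 3(iii), $T(s_i)\cup J$ is certified in $G''$. Its closed neighborhood contains $I''$. Apply Lemma 6 in $G'$ to $I'$ and $s^*$. It shows that
$$Y=\sigma_i\cup T(s_i)\cup J$$
is certified in $G'$, and that $N_{G'}[Y]\supseteq L_j\setminus N(\sigma_j)$.

This $Y$ is the set computed for the pair $(s_i,s_j)$ in the last pass. That pass changed nothing, so $T(s_j)\circ Y=T(s_j)$. Lemma 3(iv) now gives $N_{G'}[Y]\subseteq N[T(s_j)]$. Hence $L_j\subseteq D(s_j)$, and $j$ is good. □

**Theorem 2.** *Given $(G,w)$ and $t\ge1$, one can find in time $n^{O(t^2)}$ a commitment set $J$, possibly empty, such that*

(i) *$J$ covers every commitment set of $G$ of path order at most $t$;*

(ii) *$G-N[J]$ has no nonempty commitment set of path order at most $t$;*

(iii) *$V\setminus N[J]\subseteq K_t(G,w)$.*

**Proof.** Take $k=t+2$. Run $\mathcal A_t$, delete the closed neighborhood of its output, and repeat until the output is empty. The union $J$ of the outputs is certified by Lemma 3(iii). Lemma 7 gives (i) and (ii), and Theorem 1 gives (iii).

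There are at most $(2n+1)^t$ states, and each entry $T(s)$ can grow at most $n$ times. So $\mathcal A_t$ makes $n^{O(t)}$ calls to $\mathcal A_{t-1}$ and as many tests, each test taking time $n^{O(k)}$. The recursion has depth $t$, which gives the time bound. □

### 4.1. Witnesses of bounded tree order

In a tree there may be many first untouched bags, and we cannot fix them all. We use balanced separators instead.

**Theorem 3.** *Given $(G,w)$ and $t\ge1$, one can find in time $n^{O(t\log n)}$ a commitment set $J$ that covers every commitment set of tree order at most $t$, and such that $G-N[J]$ has no nonempty commitment set of tree order at most $t$.*

**Proof.** Take $k=t+2$ and let $\mathcal B_0=\mathcal A_0$. For $h\ge1$, procedure $\mathcal B_h(G)$ starts with $J=\emptyset$. For every state $s=(S,\sigma)$ of size at most $t$ it computes $Y=\sigma\cup\mathcal B_{h-1}(G_s)$. Whenever $Y$ is certified in $G$, it replaces $J$ by $J\circ Y$. Its output is therefore certified.

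Suppose that $I$ has a witness $C$ with a decomposition of order at most $t$, in which each component of $C$ has fewer than $2^h$ vertices outside $B$. We claim that $\mathcal B_h(G)$ covers $I$. For $h=0$ this is Lemma 7.

Let $h\ge1$. By Lemma 5 with $S=\emptyset$, we may treat each component of $C$ separately, so assume that $C$ is connected. Form $C^+$ from $C-B$ by turning the neighborhood of each piece into a clique. Our bags form a tree decomposition of $C^+$. Hence there is a bag $S$ such that each component of $C^+-S$ contains at most half of the vertices of $C^+$. Each component of $C-S$ then has fewer than $2^{h-1}$ vertices outside $B$.

Let $s=(S,I\cap S)$. By Lemma 5 and induction, $\mathcal B_{h-1}(G_s)$ covers $I\setminus S$ in $G_s$. By Lemma 6, the corresponding $Y$ is certified and covers $I$. Lemma 3(iv) proves the claim.

Procedure $\mathcal B_h$ takes time $n^{O(th)}$ for $h\ge1$. Take $h=\lceil\log_2(n+1)\rceil$ and iterate as in Theorem 2. □

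### 4.2. Strong commitment structures

A commitment set $I$ is *strong* if it is the only maximum weight independent set of $G[N[I]]$. Then every minimum vertex cover meets $N[I]$ in $N(I)$ [5]. Call a witness *strong* if $I$ is its only maximum weight independent set. For such witnesses the pruning method of [16,18] suffices.

**Theorem 4.** *Given $(G,w)$ and $t\ge1$, one can find in time $n^{O(t)}$ a strong commitment set, possibly empty, that contains every set having a strong witness of tree order at most $t$.*

**Proof.** Take $k=t+2$, and let $I$ have such a witness. Let $\mu$ be a $k$-local distribution on $G[W]$, where $I\subseteq W$. Define $\mu^I$ by replacing each outcome $U\subseteq S$ with $(U\setminus N[I])\cup(I\cap S)$. This is again a $k$-local distribution. Apply Lemma 2 to the restriction of $\mu$ to $W\cap N[I]$, extended by zero to the witness. It shows that the value of $\mu^I$ is at least that of $\mu$, with equality only if $x_{\mu^I}=x_\mu$.

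Start with $A=\{v:x_\mu(v)=1\}$ for an optimal $\mu$ on $G$. This set is independent and contains $I$.

Call $Z\subseteq N(A)$ *active* if some $k$-local distribution on $G[A\cup Z]$ has value at least $w(A)$ and chooses a vertex of $Z$ with positive probability. This can be tested by linear programming, and supersets of active sets are active. While $N(A)$ is active, find an inclusionwise minimal active $Z$ and replace $A$ by the smaller set $A\setminus N(Z)$.

We claim that $Z\cap N(I)=\emptyset$, so that $I\subseteq A$ is preserved. Suppose not, and let $\mu$ show that $Z$ is active. The distribution $\mu^I$ is supported on $A\cup(Z\setminus N(I))$ and has value at least $w(A)$. By minimality of $Z$, it is supported on $A$. So $x_\mu$ vanishes on $Z\setminus N(I)$ and is positive somewhere in $N(I)$. Then $\mu^I$ has value greater than $w(A)$, which is impossible for a distribution supported on $A$.

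At the end, every independent subset of $N[A]$ of weight at least $w(A)$ lies in $A$. Hence $A$ is a strong commitment set. □

## 5. Hardness of recognition

We now show that the structures removed by Theorem 2 are NP-hard to detect.

**Theorem 5.** *From a 3-CNF formula with $m\ge2$ clauses and an integer $r\ge1$ one can construct, in time polynomial in $m$ and $r$, an unweighted graph $G$ on $O(m^2r^2)$ vertices with the following properties.*

(i) *$G$ has no crown, and every nonempty commitment set has at least $r^2$ vertices.*

(ii) *If the formula is satisfiable, then $K_5(G)=\emptyset$, and $G[N[I]]$ has pathwidth at most $4$ for some nonempty commitment set $I$.*

(iii) *If the formula is unsatisfiable, then every nonempty commitment set has tree order at least $r$.*

**Proof.** Index the clauses modulo $m$, and put $\ell=3mr^2$. For clause $j$ take a clique on four vertices: a vertex $b_j$, and a vertex $a_p$ for each literal occurrence $p$ in the clause. For each such $p$ add a path
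$$a_p,\ v_{p,1},\ u_{p,1},\ \dots,\ v_{p,\ell},\ u_{p,\ell},\ b_{j+1}.$$
Call the pairs $\{v_{p,i},u_{p,i}\}$ *links*. Call the links and the clause cliques *cells*.

For every pair $\{p,q\}$ of occurrences of opposite literals, reserve $r^2$ consecutive links on each of their two paths. No link is reserved twice. Label the reserved links by the points of an $r\times r$ grid, row by row on one path and column by column on the other. For each grid point $g$, add a *crossing vertex* $z_g$ adjacent to all four vertices of the two links labelled $g$.

(i) Let $M$ be the number of cells. An independent set with $c$ crossing vertices misses $2c$ links, so it has at most $M-c$ vertices. The set $R$ of all vertices $b_j$ and $v_{p,i}$ is independent and has size $M$. The same holds for any set $F$ consisting of all the $u_{p,i}$ and one $a_p$ from each clause. Thus every maximum independent set meets every cell and contains no crossing vertex. Also, every vertex of a cell lies in a maximum independent set.

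Let $I$ be a nonempty commitment set. For every maximum independent set $U$, the set $(U\setminus N[I])\cup I$ is maximum too. So $I$ contains no crossing vertex. Choosing $U$ through a prescribed vertex of a cell, we also obtain:
$$\text{every cell that meets }N[I]\text{ meets }I.\tag{2}$$

Suppose first that $I\not\subseteq R$. By (2), $a_p\in I$ forces $u_{p,1}\in I$, and $u_{p,i}\in I$ forces $u_{p,i+1}\in I$. Finally, $u_{p,\ell}\in I$ forces some $a_q$ of the next clause into $I$. So every clause has an occurrence $p$ with all $u_{p,i}$ in $I$.

Suppose next that $I\subseteq R$. Then (2) propagates backwards along the paths and gives $I=R$.

In either case we can select one occurrence from each clause so that $I$ contains all the vertices $u_{p,i}$, or all the vertices $v_{p,i}$, of its path. In particular $|I|\ge r^2$. Moreover, $I$ meets the clause cliques, so $|N(I)|>|I|$ and $I$ is not a crown.

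(ii) Fix a satisfying assignment and choose one true occurrence from each clause. Let $I$ consist of the vertices $a_p$ and $u_{p,i}$ of the chosen occurrences. Then $N[I]$ consists of the clause cliques, the chosen paths and their crossing vertices. No crossing vertex is adjacent to two chosen paths.

The clause cliques and the chosen links, each link with its crossing vertex if it has one, partition $N[I]$ into $|I|$ cliques. Hence $I$ is a commitment set. These cliques are joined cyclically by single edges. List the cliques and joining edges in cyclic order, and add $b_0$ to each. This is a path decomposition of $G[N[I]]$ with bags of size at most $5$.

After $N[I]$ is deleted, the last vertex of each remaining path has a clique of size at most $3$ as its closed neighborhood. That vertex is a commitment set of path order at most $3$, and deleting its closed neighborhood exposes the next such vertex. Continuing in this way empties the graph, so $K_5(G)=\emptyset$.

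(iii) Let $C$ be a witness for a nonempty commitment set $I$, and select occurrences as in (i). As the formula is unsatisfiable, two selected occurrences $p,q$ are opposite. Every edge on their paths from $v_{\cdot,1}$ to $u_{\cdot,\ell}$ has an end in $I$, and so belongs to $C$.

Take $U=R$ if $I\ne R$, and $U=F$ otherwise. By (2), $|U\cap N[I]|=|I|$. So $U\cap N[I]$ is optimal in $C$ and dominates it.

For a point $g$ of the grid of $\{p,q\}$, let $W_g$ consist of $z_g$ and its two links. In $C$, the vertex $z_g$ is adjacent to the vertex of $I$ in each link. It is also adjacent to a vertex of $U$, which must be the other vertex of one of these links. Thus $C[W_g]$ is connected and contains a triangle. The sets $W_g$ are disjoint, and those of neighboring grid points are joined by an edge of $C$.

For a row and a column, call the union of their sets $W_g$ a *cross*. Consider any decomposition of $C$. A cross is connected, and a path that traverses a piece enters and leaves it within one bag. So the bags meeting a given cross form a subtree. Any two crosses share some $W_g$, whose triangle has a vertex outside $B$. By the Helly property of subtrees, one bag meets all crosses. A set of fewer than $r$ vertices misses some row and some column, so this bag has size at least $r$. □

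**Corollary 1.** *For every fixed $t\ge5$ it is NP-hard to distinguish unweighted graphs with $K_t=\emptyset$ from those with $K_t=V$. For every $\varepsilon>0$ it is NP-hard to approximate the least path order, or the least tree order, of a nonempty commitment set within a factor $n^{1/2-\varepsilon}$.*

**Proof.** For the first assertion take $r=t+1$. For the second take $r=m^c$ with a sufficiently large constant $c$. Then $n=O(r^{2+2/c})$, and the gap is at least $r/5$. □

## 6. Applications

The weighted graphs with $K_0=\emptyset$ are the König–Egerváry graphs [5, Section 4]. Theorem 2 extends their tractability to every level.

**Corollary 2.** *For every fixed $t$ there is a polynomial time algorithm that, given $(G,w)$, either finds a minimum vertex cover or correctly reports that $K_t(G,w)\ne\emptyset$.*

**Proof.** If the set $J$ of Theorem 2 satisfies $N[J]=V$, return $N(J)$. Otherwise apply part (iii) of that theorem. For $t=0$ use result (b). □

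For example, the graphs built from satisfiable formulas in Theorem 5 are solved completely with $t=5$. They admit no crown reduction and no commitment reduction with $|I|<r^2$.

**Corollary 3.** *Let $\mathcal F$ be a minor-closed class of graphs. Consider the task of finding some nonempty commitment set in $(G,w)$, given that one with a witness in $\mathcal F$ exists.*

(i) *If $\mathcal F$ excludes a forest, the task is solvable in polynomial time.*

(ii) *If $\mathcal F$ excludes a planar graph, it is solvable in time $n^{O(\log n)}$.*

(iii) *Otherwise it is NP-hard under Turing reductions.*

**Proof.** Excluding a forest as a minor bounds the pathwidth, and excluding a planar graph bounds the treewidth [14]. So (i) and (ii) follow from Theorems 2 and 3. In case (iii), $\mathcal F$ contains all planar graphs, so every nonempty planar input satisfies the promise. Repeated calls would solve Vertex Cover on planar graphs, which is NP-hard [8]. □

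**Remark 1.** A certificate from the relaxation is not by itself enough to find a commitment set. The standard graph of a satisfiable 3-CNF formula with $m$ clauses is partitioned into $m$ triangles and has an independent set of size $m$. This set is certified for $k=3$. By Lemma 3(iv), a procedure that finds a nonempty certified set whenever one exists could be iterated to find a satisfying assignment.

## 7. Concluding remarks

Crown reduction is level $0$ of a hierarchy of commitment reductions. Each level has a unique kernel, and for each fixed level the graph can be reduced to a subset of that kernel in polynomial time. From level $5$ on, computing the kernel itself is NP-hard.

The main question left open is whether Theorem 3 can be made polynomial for fixed $t$. By Theorem 4, only witnesses with several optima remain to be handled. It would also be interesting to decide whether commitment structures with perfect witnesses can be removed efficiently.
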